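\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{definition}{Definition}

\newcommand{\A}{{\bf A}}
\newcommand{\M}{{\bf M}}
\newcommand{\I}{{\bf I}}
\newcommand{\U}{{\bf U}}
\newcommand{\X}{{\bf X}}
\newcommand{\Ga}{\boldsymbol{\Gamma}}
\newcommand{\Si}{\boldsymbol{\Sigma}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\ba}{{\bf a}}
\newcommand{\be}{{\bf e}}
\newcommand{\bg}{{\bf g}}
\newcommand{\br}{{\bf r}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bt}{{\bf t}}
\newcommand{\bv}{{\bf v}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
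\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\vrad}{vrad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\title{The Worst Support for Weighted $\ell_1$ Minimization:\\
Exact Thresholds for Nonuniform Models in the Sparse Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khajehnejad, Xu, Avestimehr and Hassibi used union bounds to estimate how many
Gaussian measurements let weighted $\ell_1$ minimization recover almost all, or
all, sign patterns on every support of a nonuniform sparse model. We determine
how far these bounds can be lowered in the sparse limit $k\to\infty$, $k/n\to0$,
for a fixed number $u$ of classes, each with a fixed positive weight and a fixed
share of the $k$ nonzero entries. For every $0<E\le\log2$ we find, to leading
order, the exact number of measurements at which the worst support loses a
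fraction $e^{-Ek}$ of its sign patterns. These thresholds connect the weak
threshold to the strong one. They are given by a maximization over $u\times u$
matrices, with one log-determinant constraint for each set of classes. We
characterize when the union bound is tight, and give an example in which it
overstates the gap between the weak and strong thresholds by an unbounded
factor. When the sparsity fractions $p_i$ tend to zero with comparable
logarithms, the weights $\sqrt{\log(1/p_i)}$ are optimal for all $E$ at once.
\end{abstract}

\section{Introduction}

Compressed sensing recovers a sparse vector from far fewer linear measurements
than the vector has entries, and $\ell_1$ minimization is its standard decoder.
For Gaussian measurements, the cost of recovering a typical signal is known
precisely \cite{D,ALMT}. If only $k\ll n$ of the $n$ entries are nonzero, Donoho
and Tanner \cite{DT} showed that this weak threshold is about $2k\log(n/k)$. By
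computing the expected number of faces that a projected cross-polytope loses,
they also showed that about $2ek\log(n/k)$ measurements recover all such signals.

One often knows that some entries are more likely to be nonzero than others.
Khajehnejad, Xu, Avestimehr and Hassibi \cite{KXAH} model this by dividing the
entries into $u$ classes with different sparsity fractions. They assign one
weight to each class and compute the weak threshold from Grassmann angles. The
best weights for that threshold were later found in \cite{OKH}. Two uniform
guarantees are also given in \cite{KXAH}. The \emph{strong} bound covers every
support and every sign pattern, and the \emph{sectional} bound covers every
support and almost every sign pattern.\footnote{Elsewhere, for example in
\cite{D}, ``sectional'' means one support and all sign patterns. We follow the
usage of \cite{KXAH}, and let the exceptional patterns depend on the support.}
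Both multiply the failure probability of a single signal by the number of
supports. In the sparse limit the $2^k$ sign patterns are negligible in such a
count, so the two bounds agree to leading order. The method therefore cannot
tell how much is saved by giving up some of the signs.

We answer this question exactly in the sparse limit, for Gaussian matrices and
fixed positive class weights. (Definition~\ref{def:limit} gives the precise
regime.) The quantity we study is the fraction of sign patterns that fail on the
worst support, where the support is chosen with full knowledge of the matrix.
For each $0<E\le\log2$ we prove matching upper and lower bounds on the number of
measurements that brings this fraction below $e^{-Ek}$. With one class and
$4k\log(n/k)$ measurements, for instance, the fraction is $2^{-(a+o(1))k}$ with
$a\approx0.34$. To our knowledge these intermediate thresholds were not known
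even for one class.

With several classes a further effect appears. A bad support is made of columns
that nearly cancel, and a class with few possible supports cannot borrow choices
from a class with many. Each set of classes thus imposes its own constraint,
while the union bound sees only the total number of supports. As a result, even
the strong bound of \cite{KXAH} can be off at leading order, and we determine
exactly when the union bound is tight.

Several ideas in the proofs come from elsewhere. Constraints indexed by subsets
appear in the mutual covering lemma \cite{EM} and in the nonhierarchical random
energy model \cite{BK}. Our bad supports take one column from each of $k$ blocks,
as in sparse regression codes, where a truncated second moment was used in
\cite{VT}. Strengthening a second moment bound by concentration is a device of
Frieze \cite{F}. We compare random convex sets with balls by rearrangement, in
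the spirit of Paouris and Pivovarov \cite{PP}, and Lemma~\ref{lem:erosion} is a
variant of an inequality of Szarek and Voiculescu \cite{SV}.
Lemma~\ref{lem:polytope} is a version, with sharp constants, of estimates for
Gaussian polytopes that go back to Gluskin \cite{G}.

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:model}
describes the model. The results are stated in Section~\ref{sec:main} and derived
in Section~\ref{sec:proofs}. Section~\ref{sec:examples} works out two examples,
and Section~\ref{sec:conclusion} concludes. The lemmas are proved in the
appendix.

\section{Basic Definitions and Notations}\label{sec:notation}

Vectors and matrices are written in boldface. Logarithms are natural,
$[u]=\{1,\dots,u\}$, and $\|\cdot\|$ is the Euclidean or operator norm. The unit
ball of $\R^m$ is $\cB$. The volume radius $\vrad(\cC)$ of a set
$\cC\subset\R^m$ is the radius of a ball of the same volume. We write $\Ga_J$
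for the principal submatrix of $\Ga$ indexed by $J$, and $\Pi_{\cV}$ for the
orthogonal projection onto a subspace $\cV$. An event holds \emph{with high
probability} if its probability tends to one.

\begin{definition}
For a positive definite $d\times d$ matrix $\Ga$ and for $0\le\theta\le1$, let
\[
D(\Ga)=\tr\Ga-d-\log\det\Ga,\qquad
\Lambda(\theta)=\tfrac{1+\theta}{2}\log(1+\theta)+\tfrac{1-\theta}{2}\log(1-\theta).
\]
In particular $D(x)=x-1-\log x$ for a scalar $x>0$. For $h\ge0$, let $\xi(h)$ be
the root of $D(x)=h$ in $(0,1]$.
\end{definition}

The function $D$ is convex and nonnegative, and $D(\Ga)$ is the sum of $D(x)$
over the eigenvalues $x$ of $\Ga$. Hence $D(\Ga)\le h$ forces every eigenvalue
to be at least $\xi(h)$. The function $\Lambda$ increases continuously from $0$
to $\log 2$.

\section{Problem Description}\label{sec:model}

Let $K_1,\dots,K_u$ be a partition of $[n]$ with $|K_i|=n_i$. Let $k_i=p_in_i$ be
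integers and put $k=\sum_ik_i$. A \emph{support} will always mean a set $S$ with
$|S\cap K_i|=k_i$ for all $i$. The $m\times n$ matrix $\A$ has i.i.d.\
$\mathcal N(0,1)$ entries and columns $\ba_j$. With weights $w_j=\omega_i$ for
$j\in K_i$, the decoder solves
\begin{equation}\label{eq:program}
\min_{\A\x=\A\x_0}\ \sum_{j=1}^n w_j|x_j|.
\end{equation}
Whether $\x_0$ is the unique solution depends only on its support $S$ and its
sign pattern $\bs\in\{\pm1\}^S$. If it is not, we say that $\bs$ \emph{fails} on
$S$. Define
\[
f(S)=2^{-k}\,\#\{\bs:\ \bs\text{ fails on }S\},\qquad f^*=\max_S f(S).
\]

\begin{definition}[Sparse limit]\label{def:limit}
The number of classes $u$ and the weights $\omega_i>0$ are fixed. We let
$k\to\infty$, together with a scale $L\to\infty$, in such a way that
\[
\frac{k_i}{k}\to\kappa_i>0,\qquad
\frac{\log(1/p_i)}{L}\to\ell_i\in[0,\infty),\qquad
\frac{m}{2kL}\to c\in(0,\infty),
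\]
where the $\ell_i$ are not all zero. Since a common factor in the weights does
not affect \eqref{eq:program}, we normalize them by
$\max_i\ell_i/\omega_i^2=1$.
\end{definition}

The scale $L$ may grow arbitrarily slowly. The definition therefore covers the
proportional regime of \cite{KXAH} when the overall sparsity is afterwards sent
to zero. Dense classes, including $p_i=1$, have $\ell_i=0$. We use the
abbreviations
\[
b_i=\frac{\kappa_i\omega_i^2}{c},\qquad h_i=\frac{\kappa_i\ell_i}{c},\qquad
c_0=\sum_i\kappa_i\omega_i^2,\qquad H=\sum_i\kappa_i\ell_i .
\]
For $J\subseteq[u]$ we put $b(J)=\sum_{i\in J}b_i$ and $h(J)=\sum_{i\in J}h_i$,
and we write $b=b([u])$ and $h=h([u])$. In the sparse limit,
\begin{equation}\label{eq:scales}
k=o(m),\qquad \log n=o(m),\qquad \log\binom{n_i}{k_i}=\frac{h_im}{2}+o(m).
\end{equation}

\section{Summary of Main Results}\label{sec:main}

We address two problems.
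\begin{itemize}
\item \textbf{Problem 1.} Given $0<E\le\log2$, for which $c$ is $f^*<e^{-Ek}$
with high probability? For $E=\log2$ this means $f^*=0$, which is strong
recovery.
\item \textbf{Problem 2.} How does the answer compare with the union bound, and
which weights make it smallest?
\end{itemize}

The answer to Problem 1 involves the set of $u\times u$ matrices
\begin{equation}\label{eq:R}
\cR=\cR(c)=\{\Ga\succ0:\ D(\Ga_J)\le h(J)\text{ for all nonempty }J\subseteq[u]\}.
\end{equation}
For $\bth\in[0,1]^u$ let $\bt=(\theta_1\sqrt{b_1},\dots,\theta_u\sqrt{b_u})^T$,
and define
\begin{equation}\label{eq:Phi}
\boxed{\ \Phi_E(c)=\max\Big\{\,b+\bt^T(\Ga^{-1}-\I)\bt\ :\ \Ga\in\cR(c),\ \
\bth\in[0,1]^u,\ \ \sum_i\kappa_i\Lambda(\theta_i)\le E\Big\}.\ }
\end{equation}
Here $\Ga$ stands for the Gram matrix of the normalized sums of the support
columns in each class, and $\theta_i$ for the average of the signs in class $i$.

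The set $\cR(c)$ is compact, contains $\I$, and shrinks as $c$ grows. If
$\Ga\in\cR(c)$ and $0<\lambda\le1$, then
$\I+\lambda(\Ga-\I)\in\cR(c/\lambda)$ by convexity of $D$. Hence $c\,\Phi_E(c)$
is continuous, nonincreasing and at least $c_0$. So $\Phi_E$ is strictly
decreasing, and the equation $\Phi_E(c)=1$ has a unique root $c_E\ge c_0$.

\begin{thm}\label{thm:main}
Let $0<E\le\log2$. In the sparse limit the following hold.
\begin{enumerate}
\item[(a)] If $c>c_E$, then with high probability every support has
$f(S)<e^{-Ek}$.
\item[(b)] If $c<c_E$, then with high probability some support has
$f(S)>e^{-Ek}$.
\end{enumerate}
\end{thm}

Thus $c_{\log2}$ is the exact strong threshold. As $E\to0$, the feasible $\bth$
in \eqref{eq:Phi} tend to zero, so $c_E\to c_0$. Together with part (a) of the
next theorem, this identifies $c_0$ as both the weak and the sectional
threshold.

For the comparison with \cite{KXAH}, let $N$ be the number of supports. Let $P$
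be the probability that a given pattern fails on a given support; by symmetry it
depends on neither. The sectional and strong bounds of \cite{KXAH} are
sufficient conditions for $NP\to0$ and $2^kNP\to0$, respectively. Let
$\bar c>c_0$ be the root of
\begin{equation}\label{eq:cbar}
\bar c\,\log(\bar c/c_0)-\bar c+c_0=H .
\end{equation}
Equivalently, $b=\xi(h)$ at $c=\bar c$.

\begin{thm}\label{thm:union}
In the sparse limit the following hold.
\begin{enumerate}
\item[(a)] If $c<\bar c$ then $NP\to\infty$, so neither union bound applies. If
$c<c_0$ then $P\to1$.
\item[(b)] We have $c_E\le\bar c$. Equality holds if and only if $E=\log2$ and,
at $c=\bar c$,
\begin{equation}\label{eq:balance}
D\Big(1-(1-b)\frac{b(J)}{b}\Big)\le h(J)\qquad\text{for all }J\subseteq[u].
\end{equation}
\end{enumerate}
\end{thm}

For the last result, let $c_E^{(1)}$ be the threshold of a single class with
$\ell_1=\omega_1=1$. By \eqref{eq:Phi} it is the root of
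\begin{equation}\label{eq:one}
c=1+\theta^2\Big(\frac1{\xi(1/c)}-1\Big),\qquad\text{where }\Lambda(\theta)=E .
\end{equation}

\begin{thm}\label{thm:weights}
Suppose that all $\ell_i$ are positive. Among class weights, the choice
$\omega_i=\sqrt{\ell_i}$ minimizes $c_E$ for every $E$. With these weights,
$c_0=H$ and $c_{\log2}=eH$. For $0<E<\log2$ they give $c_E\ge Hc_E^{(1)}$, with
equality if and only if all $\ell_i$ are equal.
\end{thm}

Since $\log N\sim HkL$, the optimized weak and strong thresholds depend only on
the number of supports. The thresholds between them also depend on how the model
is divided into classes.

\section{Derivation of the Main Results}\label{sec:proofs}

List the elements of a support $S$ class by class, in increasing order within
each class. This identifies $\R^S$ with
$\R^k=\R^{k_1}\oplus\dots\oplus\R^{k_u}$. We write $\z_{(i)}$ for the part of
$\z$ in class $i$. Put
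\[
\M_S=\frac{\A_S}{\sqrt m},\qquad
\bv_{\bs}=\sqrt{\frac{2L}{m}}\,(w_js_j)_{j\in S},\qquad
\cP(F)=\frac1{\sqrt{2L}}\conv\Big\{\pm\frac{\ba_j}{w_j}:\ j\in F\Big\},
\]
where $\A_S$ consists of the columns in $S$. Note that
$\|(\bv_\bs)_{(i)}\|^2\to b_i$.

Taking directional derivatives in \eqref{eq:program}, we see that $\bs$ fails on
$S$ if and only if some nonzero null vector $\x$ of $\A$ satisfies
$\sum_{j\in S}w_js_jx_j\ge\sum_{j\notin S}w_j|x_j|$. The restriction $\z$ of
such a vector to $S$ is nonzero. Hence $\bs$ fails on $S$ if and only if
\begin{equation}\label{eq:fail}
\text{some }\z\in\R^k\setminus\{0\}\text{ has }\ \langle\bv_\bs,\z\rangle\ge0\
\text{ and }\ \M_S\z\in\langle\bv_\bs,\z\rangle\,\cP(S^c).
\end{equation}

The first lemma compares these polytopes with the unit ball. Fix a class $i_0$
with $\ell_{i_0}=\omega_{i_0}^2$.

\begin{lem}\label{lem:polytope}
Fix $0<\epsilon<1$, and let $F\subseteq K_{i_0}$ be deterministic with
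$|F|\ge n_{i_0}/2$. With high probability, $\vrad(\cP([n]))\le1+\epsilon$ and
$\cP(F)\supseteq(1-\epsilon)\cB$.
\end{lem}

The vertices of $\cP([n])$ have norm of order $\sqrt k$, so the polytope is far
from being contained in a ball of radius $1+\epsilon$. The next lemma extracts a
Pythagorean inequality from the volume alone.

\begin{lem}\label{lem:erosion}
For all $\epsilon,a_0>0$ there is $\gamma>0$ such that the following holds for
large $m$. Let $\cC\subset\R^m$ be compact, convex and symmetric with
$\vrad(\cC)\le a_0$. For $\sigma\ge0$ and $\bg\sim\mathcal N(0,\I/m)$, put
\[
\cC^{[\sigma]}=\{\y:\ \Prob\{\y+\sigma\bg\in\cC\}\ge e^{-\gamma m}\}.
\]
If $\cC^{[\sigma]}$ is nonempty, then
$\vrad(\cC^{[\sigma]})^2+\sigma^2\le\vrad(\cC)^2+\epsilon$.
\end{lem}

The probability in this definition is an even function of $\y$, and it is
log-concave by Pr\'ekopa's theorem. So $\cC^{[\sigma]}$ is symmetric and convex,
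whatever the volume of $\cC$.

When many supports share a Gram matrix, some of them will point in a direction
in which the polytope is unusually long. The third lemma will show that this
gains nothing over choosing a more extreme Gram matrix.

\begin{lem}\label{lem:slack}
Define $\cR$ by \eqref{eq:R} from arbitrary numbers $h_i\ge0$ with sum $h$, and
let $\Psi(\bt)=\max_{\Ga\in\cR}\bt^T\Ga^{-1}\bt$. Then
\[
e^{h-D(\Ga)}\,\bt^T\Ga^{-1}\bt\le\Psi(\bt)\qquad
\text{for all }\Ga\in\cR\text{ and }\bt\in\R^u .
\]
\end{lem}

\subsection{Upper Bound on the Failure Fraction}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We show that every support has a subspace of bounded dimension on which all its
failing patterns have a large projection. Fix $0<\epsilon<1/2$. The letter $C$
denotes constants that depend on the model and on $c$, but not on $\epsilon$.
Let $\cR^\epsilon$ and $\Psi^\epsilon$ be defined with $h_i+\epsilon$ in place
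of $h_i$.

\medskip\noindent\emph{Step 1: discretization.}
We have $\Prob\{\|\A_S\|>\sqrt m+\sqrt k+x\}\le e^{-x^2/2}$ for $x>0$. By
\eqref{eq:scales}, with high probability $\|\M_S\|\le2+\sqrt h$ for all $S$. Fix
a net of the unit sphere of $\R^k$ with mesh $\epsilon/(2+\sqrt h)$ and
$e^{O(k)}$ points. A \emph{probe} is a pair $(\z,a)$, where $\z$ is a net point
and $a\in[0,\sqrt b+1]$ is a multiple of $\epsilon$. The probe \emph{hits} $S$
if
\[
\M_S\z\in\cC_{S,a}:=a\,\cP(S^c)+\epsilon\cB .
\]
Suppose that $\bs$ fails on $S$. Normalize the vector in \eqref{eq:fail}, round
its inner product with $\bv_\bs$ up to a multiple of $\epsilon$, and move the
vector to the net. This gives a probe that hits $S$ and satisfies
\begin{equation}\label{eq:probe}
a\le\langle\bv_\bs,\z\rangle+C\epsilon .
\end{equation}

By Lemma~\ref{lem:polytope}, with high probability
$\cC_{S,a}\subseteq(a+2\epsilon)\cP([n])$ and
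$\vrad(\cC_{S,a})\le(a+2\epsilon)(1+\epsilon)$ for all $S$ and $a$. Take
$\gamma$ from Lemma~\ref{lem:erosion} with $a_0=2(\sqrt b+2)$. Then
\begin{equation}\label{eq:pyth}
\vrad(\cC_{S,a}^{[\sigma]})^2+\sigma^2\le a^2+C\epsilon
\qquad\text{whenever }\cC_{S,a}^{[\sigma]}\ne\emptyset .
\end{equation}

\medskip\noindent\emph{Step 2: a subspace for each support.}
Let $d=\lceil h/\gamma\rceil$. A \emph{small space} is the span
$\cV=\cV_1\oplus\dots\oplus\cV_u$ of the class parts of at most $d$ net points.
There are $e^{O(dk)}=e^{o(m)}$ small spaces. We say that $\cV$ \emph{explains}
the probe $(\z,a)$ on $S$ if
\[
\M_S\Pi_\cV\z\in\cC_{S,a}^{[\sigma]},\qquad\text{where }\sigma=\|\z-\Pi_\cV\z\|.
\]
We claim that, with high probability, every $S$ has a small space $\cV_S$ that
explains all probes hitting $S$.

If $S$ has no such space, we can choose probes $(\z^1,a^1),\dots,(\z^d,a^d)$ in
turn so that the $l$th probe hits $S$ and is not explained by $\cV^{l-1}$. Here
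$\cV^{l-1}$ is the small space generated by $\z^1,\dots,\z^{l-1}$, and
$\cV^0=\{0\}$. Fix $S$ and a sequence of probes. Condition on the columns
outside $S$ and on the restriction of $\M_S$ to $\cV^{l-1}$. This determines the
outcome of the first $l-1$ steps, and whether the $l$th probe is explained. The
vector $\M_S(\z^l-\Pi_{\cV^{l-1}}\z^l)$ still has the law
$\mathcal N(0,\sigma^2\I/m)$. An unexplained probe therefore hits with
conditional probability less than $e^{-\gamma m}$. So all $d$ steps occur with
probability at most $e^{-\gamma dm}\le e^{-hm}$. There are only $e^{hm/2+o(m)}$
choices of $S$ and of the sequence, and the claim follows.

\medskip\noindent\emph{Step 3: the probes that can be explained.}
Fix a small space $\cV$ and a probe $(\z,a)$. Write
$\Pi_\cV\z=\sum_ir_i\be_i$ with $r_i\ge0$ and unit vectors $\be_i\in\R^{k_i}$,
so that $\|\br\|^2+\sigma^2=1$. Let $\Ga=\Ga(S)$ be the Gram matrix of
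$\M_S\be_1,\dots,\M_S\be_u$. By the Wishart formula and Stirling's formula,
$\Ga_J$ has the density
\begin{equation}\label{eq:wishart}
m^{O(1)}\,(\det\Ga_J)^{-(|J|+1)/2}\,e^{-mD(\Ga_J)/2},
\end{equation}
where the first factor is the normalizing constant. The function remains
integrable when $m$ in the exponent is replaced by $u$. Hence
$\Prob\{D(\Ga_J)>x\}\le m^{O(1)}e^{-(m-u)x/2}$.

The matrix $\Ga_J(S)$ depends only on the sets $S\cap K_i$ with $i\in J$, for
which there are $e^{h(J)m/2+o(m)}$ choices. So $\Ga(S)\in\cR^\epsilon$ for all
$S$, except with probability $e^{-\epsilon m/2+o(m)}$.

Next put
\[
\mu=e^{D(\Ga)-h-u\epsilon}\,\br^T\Ga\br,\qquad \rho=\vrad(\cC_{S,a}^{[\sigma]}).
\]
For a fixed $S$, consider the event that $\Ga\in\cR^\epsilon$, that
$\rho^2<\mu$, and that $\cV$ explains the probe on $S$. It is empty if $\br=0$.
Otherwise, condition on $\Ga$ and on the columns outside $S$. Then
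$\M_S\Pi_\cV\z$ is uniform on the sphere of squared radius $\br^T\Ga\br$. A
symmetric convex set contains the segment from the origin to each of its points,
so $\cC_{S,a}^{[\sigma]}$ covers at most a fraction
$(\rho^2/\br^T\Ga\br)^{m/2}$ of this sphere. By \eqref{eq:wishart} and the
compactness of $\cR^\epsilon$, the event has probability at most
\[
\Ex\big[e^{m(D(\Ga)-h-u\epsilon)/2}\,\mathbf 1\{\Ga\in\cR^\epsilon\}\big]
\le m^{O(1)}e^{-m(h+u\epsilon)/2}.
\]
Sum this over $S$, and then sum both exceptional probabilities over the
$e^{o(m)}$ choices of $\cV$ and $(\z,a)$. With \eqref{eq:pyth}, we conclude that
with high probability
\begin{equation}\label{eq:explained}
\Ga\in\cR^\epsilon\qquad\text{and}\qquad\mu+\sigma^2\le a^2+C\epsilon
\end{equation}
whenever a small space explains a probe on a support.

\medskip\noindent\emph{Step 4: failing patterns have large projections.}
Assume that all the above conclusions hold. Let $\bs$ fail on $S$, take
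$\cV=\cV_S$, and put
\[
\theta_i=\theta_i(\bs)=\frac{\|\Pi_{\cV_i}\bs_{(i)}\|}{\sqrt{k_i}},\qquad
t_i=\theta_i\sqrt{b_i},\qquad G=b-\|\bt\|^2+\Psi^\epsilon(\bt).
\]
The probe in \eqref{eq:probe} hits $S$, so it is explained and satisfies
\eqref{eq:explained}. The Cauchy--Schwarz inequality and Lemma~\ref{lem:slack}
give
\[
\langle\bt,\br\rangle^2\le(\bt^T\Ga^{-1}\bt)(\br^T\Ga\br)\le\Psi^\epsilon(\bt)\,\mu .
\]
Splitting $\z$ along $\cV$ and $\cV^\perp$, we obtain
\[
\langle\bv_\bs,\z\rangle\le\langle\bt,\br\rangle+\sigma\sqrt{b-\|\bt\|^2}+o(1)
\le\sqrt{G\,(\mu+\sigma^2)}+o(1).
\]
With \eqref{eq:probe} and \eqref{eq:explained}, this yields
$\mu+\sigma^2\le G(\mu+\sigma^2)+C\epsilon$ for large $k$. Since
$\|\br\|^2+\sigma^2=1$, we also have $\mu+\sigma^2\ge e^{-h-u}\xi(h+u)$. Hence
$G\ge1-C\epsilon$.

Now use the assumption $\Phi_E(c)<1$. If $\epsilon$ is small enough, every
$\bth\in[0,1]^u$ with $G\ge1-C\epsilon$ satisfies
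\begin{equation}\label{eq:costly}
\sum_i\kappa_i\Lambda(\theta_i)\ge E+\epsilon .
\end{equation}
Otherwise we could let $\epsilon\to0$ and take a limit point of the offending
$\bth$ and of the matrices attaining $\Psi^\epsilon$. It would be feasible in
\eqref{eq:Phi} with value at least $1$. Fix such an $\epsilon$.

\medskip\noindent\emph{Step 5: counting.}
Let $\bs$ be uniformly random, and let $\be\in\R^{k_i}$ be a unit vector. The
function $x\mapsto\log\cosh\sqrt x$ is concave, so
$\Ex\exp(\lambda\sqrt{k_i}\langle\be,\bs_{(i)}\rangle)\le(\cosh\lambda)^{k_i}$.
As $\Lambda$ is the Legendre transform of $\log\cosh$, Chernoff's bound gives
$\Prob\{\langle\be,\bs_{(i)}\rangle\ge x\sqrt{k_i}\}\le e^{-k_i\Lambda(x)}$ for
$0\le x\le1$. Apply this to a $\delta$-net of the unit sphere of $\cV_i$, which
has dimension at most $d$. We get
\[
\Prob\{\theta_i(\bs)\ge x\}\le(3/\delta)^de^{-k_i\Lambda((1-\delta)x)} .
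\]
The $\theta_i(\bs)$ are independent. Round them down to multiples of $\delta$,
and sum over the rounded values that are compatible with \eqref{eq:costly}.
Since $\Lambda$ is uniformly continuous, a small fixed $\delta$ gives
$f(S)=O(e^{-(E+\epsilon/2)k})$, uniformly in $S$.
\end{proof}

\subsection{Lower Bound on the Failure Fraction}\label{sec:lower}

Inside each $K_i$ choose $k_i$ disjoint blocks of size
$N_i=\max\{1,\lfloor n_i/(2k_i)\rfloor\}$. A \emph{transversal} is a support with
one element in each block. Let $F$ be the part of $K_{i_0}$ outside the blocks.
For large $k$ we have $|F|\ge n_{i_0}/2$, because $\ell_{i_0}>0$. From now on,
$\be_i\in\R^k$ is the unit vector that equals $k_i^{-1/2}$ on class $i$ and zero
elsewhere, and $\U=(\be_1,\dots,\be_u)$.

\begin{lem}\label{lem:realize}
Fix $\Ga\in\cR$ and $\epsilon>0$. With high probability, some transversal $S$
satisfies $\|(\M_S\U)^T(\M_S\U)-\Ga\|\le\epsilon$.
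\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Since $\Phi_E(c)>1$, some feasible pair $(\Ga,\bth)$ in \eqref{eq:Phi} has
\[
G:=b-\|\bt\|^2+\bt^T\Ga^{-1}\bt>1 .
\]
Shrinking $\bth$ slightly, we may assume that
$\sum_i\kappa_i\Lambda(\theta_i)<E$. Apply Lemmas~\ref{lem:polytope} and
\ref{lem:realize} with $\epsilon$ tending slowly to zero. With high probability
there is a transversal $S$ such that
\[
(\M_S\U)^T(\M_S\U)=\Ga+o(1),\qquad \cP(S^c)\supseteq\cP(F)\supseteq(1-o(1))\cB .
\]
Since $\log n=o(m)$, we may also assume that all columns of $\A$ have squared
norm $(1+o(1))m$.

Consider the patterns with exactly $\lfloor(1+\theta_i)k_i/2\rfloor$ plus signs
in class $i$, for every $i$. They form a fraction
$\exp(-k\sum_i\kappa_i\Lambda(\theta_i)+o(k))$ of all patterns, so it suffices to
show that a constant proportion of them fail. Let $\bs$ be uniform among them.
Write $\bv_\bs=\U\hat\bt+\bv'$ with $\U^T\bv'=0$. The vector $\hat\bt$ and the
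norms $\|\bv'_{(i)}\|$ do not depend on $\bs$. Moreover $\hat\bt\to\bt$ and
$\|\bv'\|^2\to b-\|\bt\|^2$. Put
\[
\z=\U\Ga^{-1}\bt+\bv',\qquad\text{so that}\qquad
\langle\bv_\bs,\z\rangle=G+o(1).
\]
The parts $\bv'_{(i)}$ are independent and have mean zero. By permutation
symmetry, the covariance of $\bv'_{(i)}$ is $\|\bv'_{(i)}\|^2/(k_i-1)$ times the
projection onto $\R^{k_i}\cap\be_i^\perp$. The bound on the column norms then
gives $\Ex_\bs\|\M_S\bv'\|^2\le\|\bv'\|^2+o(1)$. Hence
\[
\Ex_\bs\|\M_S\z\|^2=\|\M_S\U\Ga^{-1}\bt\|^2+\Ex_\bs\|\M_S\bv'\|^2\le G+o(1).
\]
If $\bs$ does not fail, then $\|\M_S\z\|\ge G-o(1)$ by \eqref{eq:fail}. By
Markov's inequality, this happens with probability at most $1/G+o(1)$, which is
bounded away from $1$.
\end{proof}

\subsection{The Union Bound and the Optimal Weights}

Both remaining proofs use the following observation. Let $\xi=\xi(h)<1$ and
$\bt\ne0$. Every $\Ga\in\cR$ has eigenvalues at least $\xi$, so
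\begin{equation}\label{eq:rankone}
\bt^T(\Ga^{-1}-\I)\bt\le(1/\xi-1)\|\bt\|^2 .
\end{equation}
Equality requires $\Ga\bt=\xi\bt$. Since $D(\xi)=h$, all other eigenvalues must
then equal $1$. So equality holds exactly for the matrix
\begin{equation}\label{eq:Gt}
\Ga^{\bt}=\I-(1-\xi)\frac{\bt\bt^T}{\|\bt\|^2},\qquad\text{which has}\qquad
D(\Ga^{\bt}_J)=D\Big(1-(1-\xi)\frac{\sum_{i\in J}t_i^2}{\|\bt\|^2}\Big),
\end{equation}
provided that this matrix lies in $\cR$.

\begin{proof}[Proof of Theorem~\ref{thm:union}]
(a) Fix a transversal $S$ and a pattern $\bs$, and take $\z=\bv_\bs$ in
\eqref{eq:fail}. The pattern fails if $\cP(F)\supseteq(1-\epsilon)\cB$ and
$\|\M_S\bv_\bs\|^2/\|\bv_\bs\|^2\le(1-\epsilon)^2\|\bv_\bs\|^2$. These two events
are independent, and the ratio has the law $\chi^2_m/m$. If $c<c_0$ then $b>1$,
and so $P\to1$. In general, Cram\'er's theorem gives
$P\ge\exp(-mD(\min\{b,1\})/2-o(m))$. For $c<\bar c$ we have
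$D(\min\{b,1\})<h$, while $N=e^{hm/2+o(m)}$.

(b) At $c=\bar c$ we have $\xi=b$. Since $\|\bt\|^2\le b$, \eqref{eq:rankone}
gives $\Phi_E(\bar c)\le1$. Equality holds if and only if $\bth=(1,\dots,1)$ is
feasible and the corresponding $\Ga^\bt$ lies in $\cR$. The first condition says
that $E=\log2$, and the second is \eqref{eq:balance}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
The set $\cR$ does not involve the weights, and it is invariant under
conjugation by diagonal sign matrices. So $\Psi$ is convex and even in each
coordinate, and hence nondecreasing in each $t_i\ge0$. For fixed $\bth$, the
maximum over $\Ga$ in \eqref{eq:Phi} equals
$\sum_ib_i(1-\theta_i^2)+\Psi(\bt)$, which is nondecreasing in each $b_i$. The
normalization of the weights forces $\omega_i\ge\sqrt{\ell_i}$. This proves that
$\omega_i=\sqrt{\ell_i}$ is optimal.

With these weights $b_i=h_i$ and $c_0=H$, and \eqref{eq:cbar} gives $\bar c=eH$.
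Suppose that all $\theta_i$ equal some $\theta>0$. Then \eqref{eq:Gt} and strict
convexity of $D$ give $D(\Ga^\bt_J)\le(h(J)/h)D(\xi)=h(J)$, with strict
inequality for every nonempty $J\ne[u]$. In particular \eqref{eq:balance} holds,
and $c_{\log2}=eH$.

Now let $0<E<\log2$, $\Lambda(\theta)=E$ and $c=Hc_E^{(1)}$. By \eqref{eq:one},
the pair just described has value $1$ in \eqref{eq:Phi}, so $c_E\ge c$. Suppose
that $\ell_i>\ell_j$. Increase $\theta_i$ and decrease $\theta_j$ slightly,
keeping $\sum_l\kappa_l\Lambda(\theta_l)=E$. Then
$\|\bt\|^2=\sum_l\kappa_l\ell_l\theta_l^2/c$ increases, since its derivative is
a positive multiple of $\ell_i-\ell_j$. The new $\Ga^\bt$ still lies in $\cR$,
by the strict inequalities above. So $\Phi_E(c)>1$ and $c_E>c$.

Suppose instead that all $\ell_i$ are equal. The function
$\Lambda(\sqrt x)=\sum_{l\ge1}x^l/(2l(2l-1))$ is convex, so every feasible
$\bth$ has $\sum_i\kappa_i\theta_i^2\le\theta^2$. Then \eqref{eq:rankone} gives
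$\Phi_E(c)=1$.
\end{proof}

\section{Special Cases and Numerical Values}\label{sec:examples}

\subsection{Special Case of $u=1$}

Let $m\sim2ck\log(n/k)$ with $1<c<e$. Theorem~\ref{thm:main} and \eqref{eq:one}
show that, in probability,
\[
-\frac1k\log f^*\longrightarrow\Lambda(\theta_c),\qquad
\theta_c=\sqrt{\frac{c-1}{1/\xi(1/c)-1}} .
\]
Here $\theta_c<1$, because $D(1/c)<1/c$ for $c<e$. The table evaluates this
formula to two decimals. Its first and last columns are limits, and correspond
to the constants $2$ and $2e$ of \cite{DT}.
\[
\begin{array}{c|ccccc}
c & 1 & 1.5 & 2 & 2.5 & e\\ \hline
\theta_c & 0 & 0.40 & 0.66 & 0.90 & 1\\
\Lambda(\theta_c)/\log2 & 0 & 0.12 & 0.34 & 0.71 & 1
\end{array}
\]

\subsection{Special Case of $u=2$ with a Dense Class}

Take equal weights $\omega_1=\omega_2=1$, a dense class with $\ell_1=0$, and a
sparse class with $\ell_2=1$ and $\kappa_2=\kappa\in(0,1)$. Then $c_0=1$.
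Condition \eqref{eq:balance} fails for $J=\{1\}$, so $c_{\log2}<\bar c$ for every
$\kappa$.

The constraint for $J=\{1\}$ forces $\Gamma_{11}=1$. Write $\Gamma_{12}=-\beta$
and $\Gamma_{22}=\beta^2+\nu$. The remaining constraints reduce to
$\beta^2+D(\nu)\le\kappa/c$, and
$\bt^T\Ga^{-1}\bt=t_1^2+(t_2+\beta t_1)^2/\nu$. We may assume that $\beta\ge0$
and $\nu\le1$. The objective in \eqref{eq:Phi} is then largest at $\bth=(1,1)$,
so $c_{\log2}$ solves
\[
c=1-\kappa+\max\Big\{\frac{(\sqrt\kappa+\beta\sqrt{1-\kappa})^2}{\nu}\ :\
\beta^2+D(\nu)\le\frac\kappa c\Big\}.
\]
For $\kappa=1/2$ this evaluates to $c_{\log2}\approx2.06$, whereas
$\bar c\approx2.16$. As $\kappa\to0$, the constraint forces $\nu\to1$, and the
maximum is $(4+o(1))\kappa$. Expanding \eqref{eq:cbar} as well, we find
\[
c_{\log2}-c_0\sim3\kappa,\qquad\bar c-c_0\sim\sqrt{2\kappa}.
\]
So the union bound overstates the extra cost of strong recovery by an unbounded
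factor.

\section{Conclusion and Future Work}\label{sec:conclusion}

For Gaussian matrices in the sparse limit, we found how many measurements
weighted $\ell_1$ minimization needs to keep the worst support below any
prescribed exponential fraction of failures. In this limit the sectional bound
of \cite{KXAH} can be lowered to $c_0$ and its strong bound to $c_{\log2}$, and
neither can be lowered further. We have not determined the thresholds for fixed
sparsity fractions, since our proofs need both $k=o(m)$ and the comparison of
the polytope with a ball. The behavior at $c=c_E$ and the extension to other
matrix ensembles are also left open.

\appendix
\bigskip
\noindent{\Large\textbf{Appendix. Proofs of the Lemmas}}

\section{Proof of Lemma~\ref{lem:polytope}}

Let $\tilde\ba_j=\ba_j/(w_j\sqrt{2L})$ and $q=\lceil k/L\rceil$. Then $q=o(k)$
and $\log(n/q)=O(L)$. Round each coordinate of a point of the unit $\ell_1$-ball
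toward zero, to a multiple of $1/q$. There are at most
$\binom{2n+q}{q}=e^{o(m)}$ rounded points. So $\cP([n])$ is covered by
$e^{o(m)}$ translates of
\[
\mathcal Q=\Big\{\sum_jx_j\tilde\ba_j:\ \|\x\|_1\le1,\ \|\x\|_\infty\le1/q\Big\}.
\]
By Urysohn's inequality, $\vrad(\mathcal Q)$ is at most the average of the
support function of $\mathcal Q$ over unit vectors $\y$. With
$\lambda=1+\epsilon/2$, that support function is at most
\[
\lambda+\frac1q\sum_j\big(|\langle\tilde\ba_j,\y\rangle|-\lambda\big)_+ .
\]
A standard normal $Z$ satisfies $\Ex(|Z|-x)_+\le e^{-x^2/2}$ for $x\ge0$. For
each $\y$ and large $L$, the second term therefore has expectation at most
\[
\sum_i\frac{n_i}{q}\,e^{-\lambda^2\omega_i^2L}
\le\sum_ie^{(\ell_i-\lambda^2\omega_i^2+o(1))L}.
\]
This tends to zero, because $\ell_i\le\omega_i^2$ and $\omega_i>0$. Fubini's
theorem and Markov's inequality give the bound on the volume radius.

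For the inclusion we use the $\epsilon$-net theorem \cite{BEHW}. Half-spaces of
$\R^m$ have VC dimension $d=m+1$. For $M\ge\max\{d,8/p\}$ i.i.d.\ points, the
theorem bounds the probability that some half-space of measure at least $p$
contains none of them by $2(2eM/d)^d\,2^{-pM/2}$. Apply it to the $M=|F|$
columns in $F$ and to the half-spaces
\[
\{\x:\ \langle\x,\y\rangle\ge(1-\epsilon)\omega_{i_0}\sqrt{2L}\},\qquad\|\y\|=1 .
\]
With $\ell=\ell_{i_0}>0$, we have $p=e^{-(1-\epsilon)^2\ell L+o(L)}$ and
$M/d=e^{\ell L+o(L)}$. Thus $pM/d$ grows exponentially in $L$, while
$\log(M/d)=O(L)$, and the bound tends to zero. So with high probability the
support function of $\cP(F)$ is at least $1-\epsilon$ in every direction. \qed

\section{Proof of Lemma~\ref{lem:erosion}}

The case $\sigma=0$ is trivial, so let $\sigma>0$. Put $a=\vrad(\cC)$ and
$\rho=\vrad(\cC^{[\sigma]})$; the latter is finite because $\cC^{[\sigma]}$ is
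bounded. Let $\x$ be uniform in $\cB$ and independent of $\bg$. We first show
that
\begin{equation}\label{eq:riesz}
e^{-\gamma m}\le\Prob\{\|\rho\x+\sigma\bg\|\le a\}.
\end{equation}
Riesz's inequality \cite[Theorem 3.7]{LL} states that, for nonnegative
functions, the integral $\iint f_1(\y)f_2(\y-\y')f_3(\y')\,d\y\,d\y'$ does not
decrease when each $f_i$ is replaced by its symmetric decreasing rearrangement.
Let $f_1$ and $f_3$ be the indicators of $\cC^{[\sigma]}$ and $\cC$, and let
$f_2$ be the density of $\sigma\bg$. If $\rho>0$, dividing by the volume of
$\cC^{[\sigma]}$ gives \eqref{eq:riesz}. If $\rho=0$, take any
$\y\in\cC^{[\sigma]}$. A centered ball has the largest Gaussian measure among
sets of its volume, and comparing it with $\cC-\y$ gives \eqref{eq:riesz} again.

Suppose now that $\rho^2+\sigma^2>a^2+\epsilon$. Then
$a^2<(1-2\eta)(\rho^2+\sigma^2)$, where $2\eta=\epsilon/(a_0^2+\epsilon)$. On the
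other hand, $\|\rho\x+\sigma\bg\|^2\ge(1-2\eta)(\rho^2+\sigma^2)$ whenever
\[
\|\x\|^2\ge1-\eta,\qquad\|\bg\|^2\ge1-\eta,\qquad|\langle\x,\bg\rangle|\le\eta .
\]
Each of these conditions fails with a probability that is exponentially small in
$m$, at a rate depending only on $\eta$. If $\gamma$ is smaller than the three
rates, this contradicts \eqref{eq:riesz} for large $m$. \qed

\section{Proof of Lemma~\ref{lem:slack}}

By continuity we may assume that all $t_i$ are nonzero. Let $\Ga$ maximize
\[
\varphi(\Ga)=\log(\bt^T\Ga^{-1}\bt)-D(\Ga)
\]
over $\cR$. It suffices to show that $D(\Ga)=h$, since the maximum is then at
most $\log\Psi(\bt)-h$.

Call $J$ \emph{tight} if $D(\Ga_J)=h(J)$, where both sides are zero for
$J=\emptyset$. The Hadamard--Fischer inequality
$\det\Ga_{J\cup J'}\det\Ga_{J\cap J'}\le\det\Ga_J\det\Ga_{J'}$ gives
\[
D(\Ga_{J\cup J'})\ge D(\Ga_J)+D(\Ga_{J'})-D(\Ga_{J\cap J'}).
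\]
So a union of tight sets is tight. If $[u]$ is not tight, some index $j$ lies in
no tight set. Every small symmetric change of the $j$th row and column then
keeps $\Ga$ in $\cR$. Hence the $j$th row of the gradient
\[
\nabla\varphi=\Ga^{-1}-\I-\frac{\Ga^{-1}\bt\bt^T\Ga^{-1}}{\bt^T\Ga^{-1}\bt}
\]
vanishes. But $(\nabla\varphi)\bt=-\bt$, so $t_j=0$, a contradiction. \qed

\section{Proof of Lemma~\ref{lem:realize}}

Let $\Si=\I_k+\U(\Ga-\I_u)\U^T$. This matrix is positive definite, and
$\U^T\Si\U=\Ga$. For $T\subseteq[k]$, let $\alpha_i$ be the fraction of the
positions of class $i$ that lie in $T$. Put
$\boldsymbol\Delta=\mathrm{diag}(\alpha_1,\dots,\alpha_u)$ and
$N_T=\prod_iN_i^{\alpha_ik_i}$. By Sylvester's determinant identity,
\[
D(\Si_T)=\sum_i\alpha_i(\Gamma_{ii}-1)-\log\det\big(\I+\boldsymbol\Delta(\Ga-\I)\big).
\]
The determinant is affine in each $\alpha_i$ separately. It is positive on
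$[0,1]^u$, because it equals
$\det(\I-\boldsymbol\Delta+\boldsymbol\Delta^{1/2}\Ga\boldsymbol\Delta^{1/2})$.
So the right side, minus $\sum_i\alpha_ih_i$, is convex in each $\alpha_i$ and
is largest at a vertex of the cube. At the vertices it equals
$D(\Ga_J)-h(J)\le0$. Since $k_i\log N_i=h_im/2+o(m)$, we obtain, uniformly in
$T$,
\begin{equation}\label{eq:partial}
\frac m2D(\Si_T)\le\log N_T+o(m).
\end{equation}

Let $\mathbb Q$ be the law of an $m\times k$ matrix $\X$ with i.i.d.\
$\mathcal N(0,\Si)$ rows. Let $Z_T(\X)$ be the density of the columns in $T$
under $\mathbb Q$ with respect to the standard Gaussian law, with
$Z_\emptyset=1$. The matrix $\Si_T-\I$ has at most $u$ nonzero eigenvalues
$\lambda_l$, and $|\lambda_l|\le\|\Ga-\I\|$. Under $\mathbb Q$,
\[
\log Z_T=\frac m2D(\Si_T)+\frac12\sum_l\lambda_l(W_l-m),
\]
where each $W_l$ has the law $\chi^2_m$.

Let $\varphi(\X)$ be the Frobenius distance from $\X\U$ to the set of
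$m\times u$ matrices with Gram matrix $m\Ga$. Fix $\eta>0$, and call $\X$
\emph{good} if
\[
\varphi(\X)\le\eta\sqrt m\qquad\text{and}\qquad
Z_T(\X)\le N_Te^{\eta m}\ \text{ for all }T\subseteq[k].
\]
Under $\mathbb Q$, the matrix $\hat\Ga=(\X\U)^T(\X\U)/m$ tends to $\Ga$ in
probability. Comparing $\X\U$ with $\X\U\hat\Ga^{-1/2}\Ga^{1/2}$ shows that the
first condition holds with high probability. By \eqref{eq:partial} and the tail
bounds for $\chi^2_m$, each of the other $2^k=e^{o(m)}$ conditions fails with
probability $e^{-\Omega(m)}$, uniformly in $T$. So
$\mathbb Q\{\X\text{ is good}\}\ge1/2$ for large $k$.

Let $Y$ be the average of $Z_{[k]}(\A_S)\mathbf 1\{\A_S\text{ is good}\}$ over
all transversals $S$. Then $\Ex Y\ge1/2$. The fraction of pairs of transversals
that agree in exactly the blocks $T$ is at most $1/N_T$. For such a pair, drop
all conditions except the one on $Z_T$, and integrate out the columns that are
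not shared. The expected product of the two terms is then at most
\[
\Ex\big[Z_T^2\,\mathbf 1\{Z_T\le N_Te^{\eta m}\}\big]\le N_Te^{\eta m}.
\]
Hence $\Ex Y^2\le2^ke^{\eta m}$, and
$\Prob\{Y>0\}\ge(\Ex Y)^2/\Ex Y^2\ge e^{-2\eta m}$ for large $k$.

Finally, let $\varphi^*$ be the minimum of $\varphi(\A_S)$ over all
transversals. It is a $1$-Lipschitz function of $\A$ in the Frobenius norm, and
it is at most $\eta\sqrt m$ with probability at least $e^{-2\eta m}$. Gaussian
concentration gives $\Prob\{\varphi^*\le\Ex\varphi^*-x\}\le e^{-x^2/2}$ for
$x>0$. Therefore $\Ex\varphi^*\le(\eta+2\sqrt\eta)\sqrt m$. As $\eta$ was
arbitrary, $\varphi^*/\sqrt m\to0$ in probability, and a minimizing transversal
has the required Gram matrix. \qed

\end{document}
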